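# On the Depth Needed by the CROP Algorithm to Match GMRES: An Asymptotic Faber–Manteuffel Theorem for Analytic Spectral Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linear problems, the CROP algorithm of depth $m$ is ORTHOMIN($m-1$), and it reproduces GMRES only in exceptional cases. We show that it nevertheless follows GMRES closely for two classes of nonsymmetric operators: banded Toeplitz operators whose symbol traces a simple regular curve counterclockwise, and normal operators whose outer spectrum is an isolated analytic curve. The origin must lie outside the curve, and GMRES must not stagnate.

For large $m$ and regular initial residuals, which include the first unit vector in the Toeplitz case, CROP($m$) stays within a factor $1+e^{-cm}$ of GMRES for $e^{cm}$ steps. This bound extends to all steps, for all large $m$, if and only if the exterior conformal map of the curve is a Laurent polynomial. For Toeplitz operators this means that there is only one subdiagonal.

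If the Laurent polynomial ends with the power $z^{-s}$ and truncation is delayed by finitely many steps, the least depth that makes the loss arbitrarily small is exactly $s+1$. This needs only Szegő's condition on the initial residual, which is automatic in the Toeplitz case. The two upper bounds valid for all steps carry over locally to rCROP for nonlinear problems with such a Jacobian.

**Key words.** fixed-point iteration, Anderson Acceleration, CROP, ORTHOMIN, GMRES, Toeplitz matrix, Faber polynomials

**MSC codes.** 65B99, 65F10, 65H10, 47B35

## 1. Introduction

Let $g$ map a Hilbert space $\mathcal H$ into itself. We seek $x\in\mathcal H$ with
$$x=g(x),\qquad\text{that is,}\qquad f(x):=g(x)-x=0. \tag{1.1}$$
Anderson Acceleration [1] speeds up the iteration $x^{(k+1)}=g(x^{(k)})$ by mixing earlier iterates. For $f(x)=b-Ax$ and unlimited history it is essentially GMRES [17], and its storage grows with every step. The CROP algorithm [7, 21] keeps only the last $m$ mixed iterates. For symmetric definite $A$, depth $m=2$ already loses nothing.

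The Jacobians met in applications are usually not symmetric, and exact short recurrences are then generally unavailable [8, 10]. Yet Wan and Międlar [18, Example 1] report a nonsymmetric Toeplitz matrix, with one subdiagonal and three superdiagonals, on which CROP(4) behaves like GMRES. This suggests a question that the exact theory does not address. When does the total loss from truncation stay small, however long the iteration runs?

For the problems considered here, the answer depends on the conformal map
$$\psi(z)=\psi_1z+\psi_0+\psi_{-1}z^{-1}+\psi_{-2}z^{-2}+\cdots$$
onto the exterior of the spectrum. The rescaled GMRES residuals approach an orbit of a unitary operator. Near this orbit, the least-squares step reacts to earlier truncation errors only at second order. The errors therefore add up linearly, at a speed set by the coefficients $\psi_{-l}$ with $l\ge m$.

**Contributions and Outline.** We work in exact arithmetic under Assumption 2.1. It covers the Toeplitz and normal operators described in the abstract, with the origin outside the curve, Szegő's condition, and no stagnation of GMRES.

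- For regular initial residuals and large $m$, the unmodified CROP($m$) algorithm is within a factor $1+e^{-cm}$ of GMRES for $e^{cm}$ steps. A depth logarithmic in the number of steps thus suffices (Theorem 5.1).
- This bound holds for all steps and all large $m$ exactly when $\psi$ is a Laurent polynomial (Theorem 5.1).
- With delayed truncation, depth $m$ makes the loss arbitrarily small over all steps exactly when $\psi_{-l}=0$ for $l\ge m$ (Theorem 5.2).
- For the Toeplitz class, this condition means one subdiagonal and at most $m-1$ superdiagonals (Proposition 5.3).
- If $\psi$ is a Laurent polynomial, the upper bounds hold for rCROP without restarts on nonlinear problems, for starting points close to the solution in a fixed direction (Theorem 5.5).

We do not prove that the minimal depth works without the delay. The particular matrix of [18] also lies outside our assumptions; see Section 6.

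**Previous work.** Faber and Manteuffel [8] characterized the matrices that admit optimal short recurrences, and Joubert and Young [10] treated the truncation of ORTHOMIN and its relatives; see also [12]. Outside these cases, the standard bound for ORTHOMIN [6] does not improve with the depth. The same is true of the bounds for CROP in [18], where the equivalence with ORTHOMIN is proved. Drăgănescu and Spinu [4] studied the rate of ORTHOMIN for shifted unitary operators. They also reported examples, related to differential equations, in which the rate stops improving beyond depth two.

Iterations built from a known or estimated conformal map are classical [5, 13, 15]. We use the Faber recurrence as they do, but only as a comparison, since CROP is given no spectral information. The description of GMRES in Section 3 adapts Szegő's theory [14, 16]. Lemma 2.2 is in the spirit of the similarity theory of Toeplitz operators [3].

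Lerman and Zhang [11] determine when windowed Anderson Acceleration beats the contraction factor. Moment conditions of the same form as (3.1) appear there as the obstruction. Local rates for symmetric Jacobians are known for modified or restarted Anderson methods [9, 20]. We know of no earlier bound that compares truncated ORTHOMIN with GMRES uniformly in the step number for the classes treated here.

Section 2 fixes the setting, Section 3 describes the GMRES residuals, and Section 4 estimates the effect of truncation. Section 5 contains the convergence theorems, and Section 6 gives examples.

## 2. Background

Hilbert spaces are complex, with inner products linear in the first argument. Real problems are covered by complexification, because real data give real least-squares solutions. We write $\|P\|_X=\max_X|P|$ and $t_+=\max(t,0)$, and $\mathbb T$ is the unit circle. Unless stated otherwise, constants $C,c>0$ depend only on $A$ and $r^{(0)}$.

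### 2.1. CROP Algorithm

Let $f(x)=b-Ax$ and $r^{(0)}=f(x^{(0)})$. In CROP($m$), the residual $r_C^{(k+1)}$ is the point of least norm in the affine hull of
$$r_C^{(k-m+1)},\ \dots,\ r_C^{(k)},\ (I-A)r_C^{(k)}, \tag{2.1}$$
where negative indices are omitted. The iterates are mixed with the same coefficients.

For $K\ge m$, we write CROP($m;K$) for the method that computes $r_C^{(1)},\dots,r_C^{(K)}$ without truncation and uses (2.1) afterwards. Thus CROP($m;m$) is CROP($m$).

The GMRES residual $r_G^{(k)}$ minimizes $\|P(A)r^{(0)}\|$ over polynomials with $\deg P\le k$ and $P(0)=1$. If the GMRES residual norms decrease strictly, then $r_C^{(k)}=r_G^{(k)}$ for $k\le K$ [6, 18].

For nonlinear $f$, rCROP [18] replaces the vectors in (2.1) by
$$f(x^{(k-m+1)}),\ \dots,\ f(x^{(k)}),\ f\big(x^{(k)}+f(x^{(k)})\big).$$
It is a form of the nonlinear Krylov acceleration of [19].

### 2.2. The Conformal Map

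Let $\Gamma$ be an analytic Jordan curve with the origin in its exterior. Let $\psi$ map $|z|>1$ conformally onto that exterior, with $\psi(\infty)=\infty$. It extends univalently to $|z|>R_0$ for some $R_0<1$. Fix $R\in(R_0,1)$, close enough to $1$ for Lemma 2.2, and set
$$\theta=\sqrt R,\qquad \Gamma_R=\psi(R\mathbb T).$$

Define $\rho$ by $\psi(1/\rho)=0$, so that $0<|\rho|<1$, and factor
$$\psi(z)=(\rho z-1)\sum_{j\ge0}\chi_jz^{-j}. \tag{2.2}$$
Then $\psi_1=\rho\chi_0$ and $|\chi_j|+|\psi_{-j}|\le CR^j$. We measure the tail by
$$\tau_m=\sum_{j\ge m}|\chi_j|\theta^{m-j}\le CR^m .$$
Since $\psi_{-l}=\rho\chi_{l+1}-\chi_l$ and $\chi_l\to0$, we have $\tau_m=0$ if and only if $\psi_{-l}=0$ for all $l\ge m$.

The Faber polynomials $F_l$ and $Q_l$ of the first and second kind are defined by
$$\frac{\psi'(\omega)}{\psi(\omega)-\lambda}=\sum_{l\ge0}\frac{F_l(\lambda)}{\omega^{l+1}},\qquad
\frac{\psi_1}{\psi(\omega)-\lambda}=\sum_{l\ge0}\frac{Q_l(\lambda)}{\omega^{l+1}}, \tag{2.3}$$
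and we put $Q_{-1}=0$. Move the contour in the coefficient integrals to a circle of radius between $R_0$ and $R$. This gives, uniformly for $|z|\ge R$,
$$F_l(\psi(z))=z^l+O(R^l),\qquad Q_l(\psi(z))=\frac{\psi_1z^l}{\psi'(z)}+O(R^l). \tag{2.4}$$

### 2.3. The Problem Classes

A finite measure on a curve satisfies *Szegő's condition* if the density of its absolutely continuous part has an integrable logarithm.

**Assumption 2.1.** The curve $\Gamma$ is as in Section 2.2, $r^{(0)}\neq0$, and the GMRES residual norms decrease strictly. In addition, one of the following holds.

- **(T)** $A=(a_{i-j})_{i,j\ge0}$ acts on $\ell^2$. Its symbol $a(t)=\sum_{j=-q}^pa_jt^j$, with $a_p\ne0$ and $q\ge0$ minimal, is injective on $\mathbb T$, has $a'\ne0$ there, and traces $\Gamma$ counterclockwise.
- **(N)** $A$ is normal, and its spectrum lies in the union of $\Gamma$ and a compact subset of the interior of $\Gamma$. The spectral measure of $r^{(0)}$, restricted to $\Gamma$, satisfies Szegő's condition.

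Strict decrease is automatic if the origin is outside the numerical range of $A$. This is the case if $g$ is a contraction, or if the origin is outside the convex hull of $\Gamma$.

**Lemma 2.2.** *Under Assumption 2.1, there are a Hilbert space $\mathcal K\supset\mathcal H$, a unitary operator $U$ on $\mathcal K$, and a bounded operator $\Omega:\mathcal H\to\mathcal K$ with the following properties. With $N=\psi(U)$,*
$$\|P(A)-P(N)\Omega\|\le C\|P\|_{\Gamma_R}\quad\text{for every polynomial }P. \tag{2.5}$$
*Moreover, the spectral measure of $\phi=\Omega r^{(0)}$ with respect to $U$ satisfies Szegő's condition.*

*Proof.* In case (N), let $\mathcal K=\mathcal H$ and let $\Omega$ be the spectral projection for $\Gamma$. Take $U=\psi^{-1}(A)$ on its range and $U=I$ on the complement. Choose $R$ so that $\Gamma_R$ encloses the remaining spectrum.

In case (T), identify $\mathcal H$ with $H^2\subset\mathcal K=L^2(\mathbb T)$. Let $N$ and $U$ be multiplication by $a$ and by $\psi^{-1}\circ a$. For some $r_1<1$, the symbol maps $r_1\le|t|<1$ univalently into the interior of $\Gamma$. Choose $R$ so that $\Gamma_R$ encloses $\Gamma'=a(r_1\mathbb T)$.

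For $\lambda$ outside $\Gamma'$, the argument principle shows that $t^q(a(t)-\lambda)$ has exactly $q$ zeros in $|t|<r_1$. Given $r\in H^2$, let $-t^qc_\lambda(t)$ be the polynomial of degree less than $q$ that interpolates $t^qr(t)$ at these zeros. By Hermite's integral formula, its coefficients are analytic in $\lambda$ and are $O(\|r\|)$ locally uniformly.

For $\lambda$ outside $\Gamma$ there are no further zeros in $|t|\le1$. The function
$$x_\lambda=\frac{r+c_\lambda}{\lambda-a}$$
then belongs to $H^2$ and solves $(\lambda-A)x_\lambda=r$. Insert it in Cauchy's formula for $P(A)r$ and, for fixed $t\in\mathbb T$, move the contour to $\Gamma_R$. With $(\Omega r)(t)=r(t)+c_{a(t)}(t)$, we obtain
$$P(A)r-P(N)\Omega r=\frac1{2\pi i}\oint_{\Gamma_R}\frac{P(\lambda)c_\lambda(t)}{\lambda-a(t)}\,d\lambda. \tag{2.6}$$
This proves (2.5).

Next, $\Omega$ is injective. If $\Omega r=0$, then $\|Q_l(A)r\|=O(R^l)$. By (2.3), $x_\lambda$ continues analytically to the exterior of $\Gamma_R$ as a solution of $(\lambda-A)x_\lambda=r$. For $\lambda$ inside $\Gamma$, the symbol of $\lambda-A$ has winding number one, so $\lambda-A$ is left invertible [2, Chapter 1]. Left inverses can be chosen locally analytic in $\lambda$, and the identity theorem extends the solution $x_\lambda$ to the whole interior. Thus $x_\lambda$ is entire and vanishes at infinity, which forces $r=0$.

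Consequently $\phi$ is a nonzero function in the Hardy class of an annulus with outer boundary $\mathbb T$. Hence $\log|\phi|$ is integrable, and Szegő's condition follows. ∎

Two consequences of (2.5) will be used. First, $\|P(A)\|\le C\|P\|_\Gamma$, so $A$ is invertible. Second, $\Omega A=N\Omega$. To see this, apply (2.5) to $F_l(\lambda)$ and to $\lambda F_l(\lambda)$, and let $l\to\infty$.

**Definition 2.3.** In case (N), $r^{(0)}$ is *regular* if its spectral measure on $\Gamma$ is absolutely continuous with a positive real-analytic density. In case (T), it is *regular* if it is finitely supported and $\phi$ has no zero on $\mathbb T$.

In case (T) the first unit vector is always regular. Indeed, for $r=1$, the function $t^q(1+c_\lambda)$ is the monic polynomial with the $q$ zeros found above, and these lie in $|t|<r_1$.

## 3. GMRES Residuals as a Unitary Orbit

We use two facts about a measure $\mu$ that satisfies Szegő's condition; see [14, Chapter 2] and [16, Chapter XVI].

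- **(S1)** On $\mathbb T$, the infimum of $\int|\pi|^2d\mu$ over polynomials with $\pi(\rho)=1$ is positive. If $\mu$ has a positive real-analytic density, the extremal function is $\text{const}/((1-\bar\rho\zeta)D(\zeta))$, where $D$ is the Szegő function. It is then analytic on a neighborhood of the closed unit disk.
- **(S2)** On $\Gamma$, every polynomial satisfies $\|P\|_{\Gamma_R}\le C\|P\|_{L^2(\mu)}$.

Put $V=U^{-1}$, and let
$$\mathcal R_k=\{\rho^{-k}P(A)r^{(0)}:\ \deg P\le k,\ P(0)=1\}$$
be the set of rescaled residuals available at step $k$.

**Lemma 3.1.** *Let Assumption 2.1 hold. After multiplying $r^{(0)}$ by a positive constant, there are unit vectors $w_k=U^kw_0$ for $k\in\mathbb Z$, vectors $\xi_k\in\mathcal R_k$, and numbers $\kappa_k\to0$ such that*
$$\langle w_i,w_k\rangle=\rho^{k-i}\qquad(i\le k), \tag{3.1}$$
$$\|P(A)\xi_k-P(N)w_k\|\le\kappa_k\|P\|_\Gamma\qquad\text{for every polynomial }P, \tag{3.2}$$
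$$|\langle y,w_k\rangle-1|\le\kappa_k\|y\|\qquad(y\in\mathcal R_k). \tag{3.3}$$
*If $r^{(0)}$ is regular, then $\kappa_k$ decays exponentially.*

*Proof.* Let $w_0$ be the element of least norm in the closure of $\{\pi(V)\phi:\pi(\rho)=1\}$. It is nonzero by (S1), and we scale so that $\|w_0\|=1$. Minimality gives
$$\langle\pi(V)\phi,w_0\rangle=\pi(\rho) \tag{3.4}$$
for polynomials $\pi$, and hence for all functions analytic on the closed disk. Approximating $w_0$ by vectors $\pi(V)\phi$ yields $\langle V^jw_0,w_0\rangle=\rho^j$, which is (3.1).

Choose polynomials $\pi_k=\sum_{j\le k/2}\pi_{k,j}\zeta^j$ with $\pi_k(\rho)=1$ such that
$$\pi_k(V)\phi\to w_0,\qquad \alpha_k:=R^{k/2}\sum_j|\pi_{k,j}|\to0.$$
In general this is achieved by repeating each term of an approximating sequence often enough. In the regular case we take normalized Taylor sections of the extremal function, and both limits are exponential.

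Let $P_k=\sum_j\pi_{k,j}F_{k-j}$. By (2.4),
$$\|P_k\|_{\Gamma_R}=O(\alpha_k),\qquad P_k(N)\phi=U^k\pi_k(V)\phi+O(\alpha_k),\qquad \rho^kP_k(0)=1+O(\alpha_k).$$
For large $k$, put $\xi_k=P_k(A)r^{(0)}/(\rho^kP_k(0))$. Then (2.5), applied to $PP_k$, gives (3.2). For the finitely many other $k$, take any $\xi_k\in\mathcal R_k$ and enlarge $\kappa_k$.

Now let $y=\rho^{-k}P(A)r^{(0)}\in\mathcal R_k$ and $E=P(A)r^{(0)}-P(N)\phi$. Applying (3.4) to $\zeta^kP(\psi(1/\zeta))$ gives
$$\langle y,w_k\rangle-1=\rho^{-k}\langle E,w_k\rangle .$$
In case (N) the right-hand side is zero. In case (T), formula (2.6) shows that $E$ is analytic in a fixed annulus around $\mathbb T$. By (S2), it is bounded there by
$$C\|P\|_{\Gamma_R}\le C\|P(N)\phi\|=C\|\Omega P(A)r^{(0)}\|\le C|\rho|^k\|y\|.$$
Uniformly bounded analytic functions on the annulus form a precompact subset of $L^2(\mathbb T)$, and $w_k\to0$ weakly by (3.1). This proves (3.3).

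In the regular case, $w_k=(\psi^{-1}\circ a)^kw_0$ with $w_0$ analytic near $\mathbb T$. Write $\langle w_k,E\rangle$ as a contour integral and move it to a slightly smaller circle. There $|\psi^{-1}\circ a|<1$, so the decay is exponential. ∎

We keep this normalization from now on. By (3.3), every $y\in\mathcal R_k$ satisfies
$$\|y\|\ge\frac1{1+\kappa_k},\qquad \Big|\,\|y-w_k\|^2-(\|y\|^2-1)\Big|\le2\kappa_k\|y\|. \tag{3.5}$$
The rescaled GMRES residual has norm at most $\|\xi_k\|\le1+\kappa_k$. Therefore
$$\|\rho^{-k}r_G^{(k)}-w_k\|\le C\sqrt{\kappa_k}. \tag{3.6}$$

Finally, put $v_k=\rho w_k-w_{k-1}$. By (3.1) and (2.2), these vectors are mutually orthogonal and satisfy
$$\|v_k\|^2=1-|\rho|^2,\qquad v_i\perp w_k\ \ (i\le k),\qquad Nw_k=\sum_{j\ge0}\chi_jv_{k+1-j}. \tag{3.7}$$

## 4. CROP vs GMRES: The Effect of Truncation

For a sequence $y_0,y_1,\ldots$ in $\mathcal H$, set $y_j=0$ and $\kappa_j=0$ for $j<0$, and define
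$$u_k=\rho y_k-y_{k-1},\qquad \epsilon_k=\|y_k-w_k\|.$$
By (3.2), for every integer $k$ and every polynomial $P$,
$$\|P(A)y_k-P(N)w_k\|\le C(\epsilon_k+\kappa_k)\|P\|_\Gamma. \tag{4.1}$$

We consider steps of the form
$$y_{k+1}=\rho^{-1}(I-\Pi_k)y_k+e_k',\qquad \mathcal S_k=\operatorname{span}\{Ay_k+e_k,\,u_k,\dots,u_{k-m+2}\}, \tag{4.2}$$
where $\Pi_k$ is the orthogonal projection onto $\mathcal S_k$. For $y_k=\rho^{-k}r_C^{(k)}$ and $e_k=e_k'=0$, this is exactly (2.1). The perturbations are needed only for nonlinear problems.

We compare (4.2) with the truncated Faber step
$$\chi_0\hat u_{k+1}=Ay_k+e_k-\sum_{j=1}^{m-1}\chi_ju_{k+1-j},\qquad \hat y_{k+1}=\rho^{-1}(y_k+\hat u_{k+1}).$$
By (3.7) and (4.1),
$$\|\hat u_{k+1}-v_{k+1}\|+\|\hat y_{k+1}-w_{k+1}\|\le C\Big(\sum_{j=0}^{m-1}R^j\epsilon_{k-j}+\kappa_k+\tau_m+\|e_k\|\Big). \tag{4.3}$$
The vectors $\hat u_{k+1},u_k,\dots,u_{k-m+2}$ span $\mathcal S_k$. Expanding $-\Pi_k\hat y_{k+1}$ in them gives $\eta_k\in\mathbb C^m$ with
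$$y_{k+1}=\hat y_{k+1}+\eta_{k,0}\hat u_{k+1}+\sum_{j=1}^{m-1}\eta_{k,j}u_{k+1-j}+e_k'. \tag{4.4}$$

Let $L\ge K\ge m$ and $T=L-K+1$. We call the sequence *$\delta$-admissible* if the following hold.

- **(A1)** $\epsilon_j+\kappa_j\le\delta\,\theta^{-(K-m-j)_+}$ for all integers $j\le K$. Also $\kappa_j\le\delta$ for $j>K$, and $\tau_m\le\delta$.
- **(A2)** $|\langle y_K,u_{K-j}\rangle|\le\delta$ for $0\le j<m$.
- **(A3)** Equation (4.2) holds for $K\le k\le L$, with $\sum_{k=K}^L(\|e_k\|+\|e_k'\|)\le\delta$.

The next theorem says that, in the frame moving with $w_k$, the rescaled residuals drift with the nearly constant velocity
$$D_m=\psi'(U)^{-1}\sum_{j\ge m}\chi_jv_{-j},\qquad c|\chi_m|\le\|D_m\|\le C\tau_m. \tag{4.5}$$

**Theorem 4.1.** *Under Assumption 2.1, there are $\gamma_0,C>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $\delta\le\Delta:=\gamma^2m^{-4}$. If the sequence is $\delta$-admissible and $\epsilon_k\le\Delta$ for $K\le k\le L$, then*
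$$\sum_{k=K}^L\|\eta_k\|_2+\big\|V^{L+1}y_{L+1}-V^Ky_K-TD_m\big\|\le C(m^2\delta+\gamma T\tau_m). \tag{4.6}$$

The proof needs a lemma on the propagation of errors by the Faber recurrence. Define
$$\mathcal G_l=Q_l(A)-UQ_{l-1}(A),\qquad G_l(\zeta)=\zeta^lQ_l(\psi(1/\zeta))-\zeta^{l-1}Q_{l-1}(\psi(1/\zeta)).$$
The functions $G_l$ are analytic on the closed unit disk.

**Lemma 4.2.**

1. *We have $\|\mathcal G_l\|+\|G_l\|_{\mathbb T}\le CR^l$ and $\sum_lG_l(\zeta)=\psi_1/\psi'(1/\zeta)$.*
2. *The sequence $(G_l)$ has a convolution inverse $(H_l)$, analytic on the closed disk, with $\sum_l\|H_l\|_{\mathbb T}<\infty$.*
3. *For $k\ge-1$, define $\sigma_k$ by $\psi_1\sigma_k=\sum_{j\ge0}\chi_ju_{k+1-j}-Ay_k$. Then*
$$d_{k+1}:=y_{k+1}-Uy_k=\sum_{i=-1}^k\mathcal G_{k-i}\sigma_i. \tag{4.7}$$

*Proof.* The claims on $G_l$ in part 1 follow from (2.4). By (2.5), $\mathcal G_l=U^lG_l(V)\Omega+O(R^l)$, which bounds $\mathcal G_l$.

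For part 2, let $X$ be a formal variable, $z=1/\zeta$ and $\omega=z/X$. By (2.3),
$$\Big(\sum_{l\ge0}G_lX^l\Big)^{-1}=\frac{\psi(\omega)-\psi(z)}{\psi_1(\omega-z)}=1-\sum_{j\ge1}\frac{\psi_{-j}}{\psi_1}\zeta^{j+1}(X+\dots+X^j).$$
The claim follows because $\sum_jj|\psi_{-j}|<\infty$.

For part 3, (2.2) gives $\psi_1\sigma_k=\sum_{l\ge-1}\psi_{-l}y_{k-l}-Ay_k$. By (2.3), this recurrence has the solution $y_{k+1}=\sum_{i=-1}^kQ_{k-i}(A)\sigma_i$. ∎

*Proof of Theorem 4.1.* Put $\Delta_1=\sqrt m\,\Delta$ and $S=\sum_{k=K}^L\|\eta_k\|_2$.

*Step 1: a single iteration.* Let $K\le k\le L$. By (4.3), each of $\hat u_{k+1},u_k,\dots,u_{k-m+2}$ is within $C\Delta$ of the corresponding vector among $v_{k+1},\dots,v_{k-m+2}$. For small $\gamma_0$, their Gram matrix and its inverse are therefore bounded uniformly in $m$. By (3.7), their inner products with $\hat y_{k+1}$ are $O(\Delta)$. Hence
$$\|\eta_k\|_2+\epsilon_{k+1}+\|u_{k+1}-\hat u_{k+1}\|\le C\Delta_1. \tag{4.8}$$
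The bound on $\eta_k$ does not use $e_k'$.

*Step 2: the increments $d_k$.* Identify $\eta_k$ with the polynomial $\sum_{j<m}\eta_{k,j}\zeta^j$, and put $\eta_\infty=\psi_1^{-1}\sum_{j\ge m}\chi_j\zeta^j$. By (4.4) and the definition of $\sigma_k$, for $K\le k\le L$,
$$\sigma_k=\sum_{j<m}\eta_{k,j}u_{k+1-j}+\psi_1^{-1}\sum_{j\ge m}\chi_ju_{k+1-j}+\sigma_k', \tag{4.9}$$
where $\sigma'_k=\eta_{k,0}(\hat u_{k+1}-u_{k+1})+e'_k+e_k/\psi_1$. By (4.8) and (A3),
$$\sum_{k=K}^L\|\sigma_k'\|\le C(\Delta_1S+\delta).$$

For such $k$ and for $j,l\ge0$, consider the difference $\mathcal G_lu_{k+1-j}-G_l(V)v_{k+1-j+l}$. By (4.1), (A1) and (4.8), its norm is at most $C\Delta_1\theta^{-(j-m)_+}$. By Lemma 4.2, its norm is also at most $CR^l\theta^{-(j-m)_+}$. The geometric mean of the two bounds gives
$$\|\mathcal G_lu_{k+1-j}-G_l(V)v_{k+1-j+l}\|\le C\sqrt{\Delta_1}\,\theta^{\,l-(j-m)_+}. \tag{4.10}$$

For $i<K$, write
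$$\psi_1\sigma_i=\sum_{l\ge-1}\psi_{-l}(y_{i-l}-w_{i-l})-(Ay_i-Nw_i).$$
Then (A1) and (4.1) give $\|\sigma_i\|\le C\delta\,\theta^{-(K-m-i)_+}$. For $k\ge K-m$, the terms with $i<K$ therefore contribute at most $C\delta R^{(k-K)_+}$ to (4.7).

Define
$$\omega_k=\sum_{i=K}^kG_{k-i}\,(\eta_i+\eta_\infty)=\sum_{j\ge0}\omega_{k,j}\zeta^j, \tag{4.11}$$
with $\omega_k=0$ for $k<K$. Insert (4.9) in (4.7), and use (4.10) together with $\|\eta_k\|_1\le\sqrt m\|\eta_k\|_2$. We obtain
$$d_{k+1}=\sum_{j\ge0}\omega_{k,j}v_{k+1-j}+d'_{k+1}, \tag{4.12}$$
where the remainders satisfy
$$S':=\sum_{k=K-m}^L\|d'_{k+1}\|\le C\big(m\delta+\sqrt{m\Delta_1}\,(S+T\tau_m)\big). \tag{4.13}$$
In particular, $\sum_{k=K-m}^L\|d_{k+1}\|\le C(S+T\tau_m)+S'$.

*Step 3: the least-squares conditions.* Fix $0\le j<m$ and let $E_k=\langle y_k,u_{k-j}\rangle$. By (4.2), the vector $y_{k+1}-e'_k$ is orthogonal to $\mathcal S_k$. This space contains $u_{k+1}-\rho e_k'$ and $u_k,\dots,u_{k-m+2}$. With (A2) and (A3), we get
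$$\sum_{k=K}^{L+1}|E_k|\le C\delta.$$

Since $U$ is unitary,
$$E_{k+1}-E_k=\langle d_{k+1},u_{k+1-j}\rangle+\langle Uy_k,\ \rho d_{k+1-j}-d_{k-j}\rangle.$$
Replace $u_{k+1-j}$ by $v_{k+1-j}$, and $Uy_k$ by $w_{k+1}$. This changes the right-hand side by at most
$$C\Delta_1\big(\|d_{k+1}\|+\|d_{k+1-j}\|+\|d_{k-j}\|\big).$$

By (4.12), the first inner product becomes $(1-|\rho|^2)\omega_{k,j}+O(\|d'_{k+1}\|)$. In the second, the main terms of (4.12) disappear, because $w_{k+1}\perp v_i$ for all $i\le k+1$. This cancellation is the central point of the proof. Only $O(\|d'_{k+1-j}\|+\|d'_{k-j}\|)$ remains. Summing over $k$ yields
$$\sum_{k=K}^L|\omega_{k,j}|\le C\big(\delta+S'+\Delta_1(S+T\tau_m)\big)\qquad(0\le j<m). \tag{4.14}$$

*Step 4: conclusion.* Inverting (4.11) gives $\eta_k+\eta_\infty=\sum_{l\ge0}H_l\,\omega_{k-l}$. The first $m$ Taylor coefficients on the left form $\eta_k$. Those on the right involve only the first $m$ coefficients of the functions $\omega_{k-l}$. Since $m\sqrt{m\Delta_1}\le\gamma$, Lemma 4.2, (4.13) and (4.14) give
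$$S\le C\sum_{j<m}\sum_{k=K}^L|\omega_{k,j}|\le C\big(m^2\delta+\gamma(S+T\tau_m)\big).$$
For small $\gamma_0$ the term $C\gamma S$ is absorbed on the left. Thus
$$S+S'\le C(m^2\delta+\gamma T\tau_m).$$

Finally, by (4.12), (4.11) and Lemma 4.2,
$$V^{L+1}y_{L+1}-V^Ky_K=\sum_{k=K}^LV^{k+1}d_{k+1}=\sum_{k=K}^L\omega_k(V)v_0+O(S')=TD_m+O(S+S'+\tau_m).$$
As $\tau_m\le\delta$, this proves (4.6). ∎

**Corollary 4.3.** *There is $c_0>0$ such that every $\delta$-admissible sequence with $T\tau_m\le\delta\le c_0m^{-6}$ satisfies*
$$\epsilon_k\le Cm^2\delta\le\gamma_0^2m^{-4}\qquad(K\le k\le L+1).$$

*Proof.* We use induction, starting from $\epsilon_K\le\delta$. If the bound holds up to $L$, then Theorem 4.1 applies with $\gamma=\gamma_0$. Since $\epsilon_k=\|V^ky_k-w_0\|$, it gives
$$\epsilon_{L+1}\le\epsilon_K+T\|D_m\|+C(m^2\delta+\gamma_0T\tau_m)\le Cm^2\delta.$$
The constant does not depend on $L$, and the result is at most $\gamma_0^2m^{-4}$ if $c_0$ is small. ∎

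## 5. Convergence Theory for Truncated CROP

### 5.1. Linear Problems

Our first result concerns the algorithm in its standard form.

**Theorem 5.1.** *Let Assumption 2.1 hold and let $r^{(0)}$ be regular. There are $c>0$ and $m_0$ such that CROP($m$) has the following properties.*

1. *For $m\ge m_0$ and $k\le e^{cm}$,*
$$\|r_C^{(k)}\|\le(1+e^{-cm})\,\|r_G^{(k)}\|. \tag{5.1}$$
2. *If $\psi$ is a Laurent polynomial, then (5.1) holds for all $m\ge m_0$ and all $k\ge0$.*
3. *If $\psi$ is not a Laurent polynomial, then for infinitely many $m$,*
$$\limsup_{k\to\infty}\frac{\|r_C^{(k)}\|}{\|r_G^{(k)}\|}\ge1+cm^{-8}.$$

*Proof.* Let $y_k=\rho^{-k}r_C^{(k)}\in\mathcal R_k$. By (3.5) and (3.6),
$$\frac{\|r_C^{(k)}\|}{\|r_G^{(k)}\|}\le(1+\epsilon_k)(1+\kappa_k),\qquad \limsup_k\frac{\|r_C^{(k)}\|^2}{\|r_G^{(k)}\|^2}=1+\limsup_k\epsilon_k^2. \tag{5.2}$$

Choose $\vartheta\in(\theta,1)$ with $\kappa_k\le C\vartheta^{2k}$. For $k\le m$ the method is GMRES, so $\epsilon_k\le C\vartheta^k$. The earliest residuals need not be close to the orbit, so we first follow the iteration until they have left the window.

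For $k\ge m$, the vector $\hat y_{k+1}\in\mathcal R_{k+1}$ is a competitor in the least-squares step. Hence $\|y_{k+1}\|\le\|\hat y_{k+1}\|$, and (3.5) gives
$$\epsilon_{k+1}^2\le\|\hat y_{k+1}-w_{k+1}\|^2+4\kappa_{k+1}\|\hat y_{k+1}\|.$$
With (4.3), it follows that
$$\epsilon_{k+1}\le C\Big(\sum_{j=0}^{m-1}R^j\epsilon_{k-j}+\vartheta^m\Big).$$
The terms with $k-j\le m$ contribute at most $C\vartheta^m$, since $R<\vartheta$. By induction, $\epsilon_{m+i}\le C_1^{\,i+1}\vartheta^m$ for a constant $C_1>1$.

Fix $\alpha\in(0,1/2)$ with $C_1^\alpha\le\vartheta^{-1/2}$. Set
$$\ell=\lfloor\alpha m\rfloor,\qquad K=m+\ell,\qquad \delta=C_2\vartheta^\ell.$$
Then $\epsilon_j\le C\vartheta^{m/2}$ for $m\le j\le K$. As $\theta<\vartheta$, condition (A1) holds for a sufficiently large constant $C_2$. Conditions (A2) and (A3) hold with zero errors.

Also $T\tau_m\le\delta$ whenever $T\le\theta^{-m}$, and $\delta\le c_0m^{-6}$ for large $m$. Corollary 4.3 and (5.2) now prove part 1. If $\psi$ is a Laurent polynomial, then $\tau_m=0$ for large $m$. There is then no restriction on $T$, which proves part 2.

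For part 3, the sequence $|\chi_j|\theta^{-3j/2}$ tends to zero and is not eventually zero. So for infinitely many $m$, its maximum over $j\ge m$ is positive and is attained at $j=m$. For these $m$, (4.5) gives
$$0<\tau_m\le C|\chi_m|\le C\|D_m\|. \tag{5.3}$$

Fix $\gamma\le\gamma_0$, and take such an $m$ large enough that $\tau_m\le\Delta=\gamma^2m^{-4}$. Suppose that $\limsup_k\epsilon_k<\Delta$. For a sufficiently large $K$, Theorem 4.1 then applies with $\delta=\Delta$ and every $L\ge K$. Dividing (4.6) by $T$ and letting $L\to\infty$ gives $\|D_m\|\le C\gamma\tau_m$.

This contradicts (5.3) if $\gamma$ is a small enough constant. Therefore $\limsup_k\epsilon_k\ge\gamma^2m^{-4}$, and (5.2) completes the proof. ∎

With delayed truncation, the required depth can be identified exactly, and regularity is not needed.

**Theorem 5.2.** *Let Assumption 2.1 hold, fix $m\ge1$, and let $r_C^{(k)}$ be the residuals of CROP($m;K$).*

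1. *If $\psi_{-l}=0$ for all $l\ge m$, then*
$$\lim_{K\to\infty}\ \sup_{k\ge0}\frac{\|r_C^{(k)}\|}{\|r_G^{(k)}\|}=1.$$
2. *Otherwise, there is $c_m>0$ such that $\limsup_k\|r_C^{(k)}\|/\|r_G^{(k)}\|\ge1+c_m$ for every $K\ge m$.*

*Proof.* Again let $y_k=\rho^{-k}r_C^{(k)}$, so that (5.2) holds.

In part 1 we have $\tau_m=0$. By (3.6), the sequence is $\delta_K$-admissible for every $L$, where $\delta_K\to0$ as $K\to\infty$. The claim follows from Corollary 4.3 and (5.2).

For part 2, let $k\ge K$. Suppose that $\kappa_k\le\Delta$ and that $\epsilon_j\le\Delta$ for $k-m+1\le j\le k+1$, where $\sqrt m\,\Delta$ is small. The vectors $u_{k+1},\dots,u_{k-m+2}$ are then within $2\Delta$ of $v_{k+1},\dots,v_{k-m+2}$. They therefore form a well-conditioned basis of $\mathcal S_k$.

Since $Ay_k\in\mathcal S_k$, (4.1) shows that $Nw_k$ is within $C\sqrt m\,\Delta$ of $\operatorname{span}\{v_{k+1},\dots,v_{k-m+2}\}$. By (3.7),
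$$(1-|\rho|^2)\sum_{j\ge m}|\chi_j|^2\le Cm\Delta^2 .$$
The left-hand side is positive. So $\limsup_k\epsilon_k$ has a positive lower bound independent of $K$, and (5.2) applies. ∎

In Theorem 5.1(2), and in Theorem 5.2(1) for large $K$, estimate (4.6) also gives $\sum_k\|\eta_k\|_2<\infty$. The mixing coefficients of CROP thus converge to those of the stationary Faber iteration for $\Gamma$.

For Toeplitz operators, the condition on $\psi$ can be read off the band structure.

**Proposition 5.3.** *In case (T), $\psi$ is a Laurent polynomial if and only if $p=1$, and then one can take $\psi=a$. Hence Theorem 5.2(1) applies exactly when $A$ has one subdiagonal and at most $m-1$ superdiagonals.*

*Proof.* If $p=1$, the argument principle shows that $a$ maps $|t|>1$ conformally onto the exterior of $\Gamma$.

Conversely, let $\psi$ be a Laurent polynomial, and let $s\ge0$ be the least integer with $\psi_{-l}=0$ for $l>s$. Put $\psi^*(z)=\overline{\psi(1/\bar z)}$. We claim that $z$ is a rational function of $\psi$ and $\psi^*$. For $s\le1$, it is a linear combination of $\psi$, $\psi^*$ and $1$, because $|\psi_{-1}|<|\psi_1|$.

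For $s\ge2$, Lüroth's theorem gives a rational function $B$ with $\mathbb C(\psi,\psi^*)=\mathbb C(B)$. The fiber of $B$ through $\infty$ consists of poles of $\psi$, so it lies in $\{0,\infty\}$. It does not contain $0$, because $\psi/\psi^*$ vanishes at $\infty$ and has a pole at $0$. Since the pole of $\psi$ at $\infty$ is simple, $B$ has degree one. This proves the claim.

The function $\varphi=\psi^{-1}\circ a$ satisfies $\psi\circ\varphi=a$ and $\psi^*\circ\varphi=a^*$ on $\mathbb T$. By the claim it is rational. Its poles are poles of $a$, so they lie in $\{0,\infty\}$. So do its zeros, by reflection in $\mathbb T$. Thus $\varphi$ is a monomial. As an orientation-preserving bijection of $\mathbb T$, it is a rotation, and therefore $p=1$. ∎

**Corollary 5.4.** *Let Assumption 2.1(T) hold with $r^{(0)}$ the first unit vector, and let $A_n$ be the leading $n\times n$ section of $A$. For large $n$, CROP($m$) applied to $A_n$ with $m\ge C\log n$ satisfies*
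$$\|r_C^{(k)}\|\le(1+1/n)\,\|r_G^{(k)}\|\qquad\text{for }k\le(n-1)/p.$$
*If $p=1$, then (5.1) holds for all $m\ge m_0$ and $k\le n-1$, with $c$ and $m_0$ independent of $n$.*

*Proof.* For $k\le(n-1)/p$, the vectors $A_n^kr^{(0)}$ and $A^kr^{(0)}$ agree up to trailing zeros. Apply Theorem 5.1. ∎

### 5.2. Nonlinear Problems

Suppose that, near a point $x^*$,
$$\|f(x)+A(x-x^*)\|\le\Lambda\|x-x^*\|^2. \tag{5.4}$$
We continue to write $r_G^{(k)}$ for the GMRES residuals of the linear problem with data $A$ and $r^{(0)}$.

**Theorem 5.5.** *Let Assumption 2.1 and (5.4) hold, let $\psi_{-l}=0$ for $l>s$, and let $\varepsilon>0$. Consider either of the following methods:*

- *rCROP($m;K$), with $m\ge s+1$ fixed and $K$ sufficiently large;*
- *rCROP($m$), with $r^{(0)}$ regular and $m$ sufficiently large.*

*Then, for all sufficiently small $h>0$, the iterates started from $x^{(0)}=x^*-hA^{-1}r^{(0)}$ satisfy*
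$$\|f(x^{(k)})\|\le(1+\varepsilon)\,h\,\|r_G^{(k)}\|\qquad\text{for all }k\ge0.$$
*They converge to $x^*$ with r-factor at most $|\rho|$.*

*Proof.* Let $K$ and $\delta$ be the values with which Corollary 4.3 was used in the proof of Theorem 5.2 or Theorem 5.1, respectively. Choose the parameters so that $2\delta\le c_0m^{-6}$ and $m^2\delta$ is small in terms of $\varepsilon$. The constants below may also depend on $m$, $K$ and $\Lambda$. Put
$$y_k=h^{-1}\rho^{-k}f(x^{(k)}).$$

In the first $K$ steps of the linear iteration, the residual differences within each window are nonzero and mutually orthogonal. The least-squares problems therefore have full rank, and their solutions depend continuously on the data. Hence $f(x^{(k)})/h\to r_C^{(k)}$ as $h\to0$, for every $k\le K$. For small $h$, the asserted bound holds for $k\le K$, and (A1) and (A2) hold with $2\delta$.

Suppose that the sequence is $2\delta$-admissible up to the computation of $y_k$, where $k\ge K$. Suppose also that the iterates so far lie in a ball on which (5.4) holds and $\|x-x^*\|\le2\|A^{-1}\|\|f(x)\|$. By Corollary 4.3, the iterates in the current window are within $O(h|\rho|^k)$ of $x^*$. Then (5.4) gives
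$$f(x^{(k)})-f\big(x^{(k)}+f(x^{(k)})\big)=h\rho^k(Ay_k+e_k),\qquad \|e_k\|=O(h|\rho|^k).$$

By Step 1 in the proof of Theorem 4.1, the mixing coefficients are unique and bounded uniformly in $k$. So $x^{(k+1)}$ is within $O(h|\rho|^k)$ of $x^*$ and stays in the ball. By (5.4), its residual differs from the mixed residual by $O(h^2|\rho|^{2k})$.

Thus (4.2) holds with $\|e_k\|+\|e'_k\|=O(h|\rho|^k)$. These errors sum to at most $2\delta$ for small $h$, which closes the induction. Corollary 4.3 and (3.5) give the assertion. ∎

## 6. Examples

The following examples apply the theorems and involve no numerical computation.

**Example 1 (Convection–Diffusion–Reaction Problem).** Let
$$A=\operatorname{tridiag}\big(-(1+\beta),\ 2+\mu,\ -(1-\beta)\big),\qquad \beta>0,\quad\beta\ne1,\quad\mu>0.$$
This operator is not normal. Its symbol traces an ellipse counterclockwise and has real part at least $\mu$. So Assumption 2.1 holds for every nonzero $r^{(0)}\in\ell^2$, with
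$$\rho=\frac{2(1+\beta)}{2+\mu+\sqrt{(2+\mu)^2-4(1-\beta^2)}}.$$
After finitely many untruncated steps, depth two keeps CROP within any prescribed factor $1+\varepsilon$ of GMRES forever. Depth one does not.

**Example 2 (Two Subdiagonals).** Let $a(t)=3+t+t^2/4$, and let $r^{(0)}$ be the first unit vector. Logarithmic depth suffices by Theorem 5.1(1). By Proposition 5.3 and Theorem 5.2(2), no fixed depth makes the loss arbitrarily small, whatever the delay.

**Example 3 (Three Superdiagonals).** Let
$$a(t)=t-4+\beta\,(t^{-1}+t^{-2}+t^{-3}).$$
For $0<\beta<1/6$ we have $\sum_{l\ge1}l|a_{-l}|<|a_1|$, so $a$ is univalent on a neighborhood of $|t|\ge1$. Its real part is negative on $\mathbb T$. The exact threshold in Theorem 5.2 is therefore $m=4$.

This is the depth used in [18, Example 1], where $\beta=1$. For that value $a(1)=0$, and our theorems do not apply.

## 7. Conclusions

For the Toeplitz and normal operators of Assumption 2.1, the cost of truncating CROP is governed by the tail of the exterior conformal map. For regular initial residuals, logarithmic depth matches GMRES. If the map is a Laurent polynomial, a fixed depth matches GMRES for all steps, and this persists locally for rCROP on nonlinear problems.

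Several questions remain open. We do not know whether depth $s+1$ attains the GMRES rate from the standard start. When $\psi$ is not a Laurent polynomial, we do not know whether the ratio to GMRES eventually becomes unbounded. Curves with corners or self-intersections are not covered, and we have not tracked how the constants depend on the curve.
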